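# What Doubling Tricks Can and Can't Forget in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubling trick restarts a bandit algorithm at predetermined times and discards all it has learned. With geometric restart times, this conserves a regret of order $\sqrt T$ but turns $\log T$ into $(\log T)^2$. We ask how much must survive a restart to repair this, and we measure it by the number $M$ of values that a message from one epoch to the next can take. For $K$ arms in an exponential family, logarithmic regret on all instances is possible if and only if $M\ge K$. The minimax rate and the exact Lai–Robbins constant are possible together if and only if $M\ge 2^K-1$, or $M\ge K+1$ if the constant is only required when the best arm is unique. No reward, empirical mean or pull count needs to be kept. For $M=K$ we find the exact price. Under a worst-case bound $C\sqrt T$ with $C$ large, the Lai–Robbins constant is multiplied by $(1+o(1))\log\log(1/\Delta)/(4\log C)$ on the worst instances with a unique best arm and a small gap $\Delta$.

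**Keywords:** Multi-Armed Bandits; Anytime Algorithms; Doubling Trick; Finite Memory.

## 1. Introduction

In a stochastic multi-armed bandit problem, an agent repeatedly pulls one of $K\ge2$ arms and collects a random reward. Many good algorithms need to know the horizon $T$. The doubling trick removes this need by running fresh copies of the algorithm on longer and longer epochs.

We use the setting of Ménard and Garivier (2017). Rewards are independent and come from a one-parameter exponential family $(\nu_x)$ of bounded variance, indexed by its mean. Means lie in a compact interval inside the open range of the family, and we rescale rewards so that this interval is $[0,1]$. This covers Gaussian arms with known variance, and Bernoulli arms with means bounded away from $0$ and $1$.

An instance is a vector $\mu\in[0,1]^K$. Write $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. Let $S^*(\mu)$ be the set of optimal arms and $\Delta(\mu)$ the smallest positive gap. An algorithm that pulls arm $A(t)$ at time $t$ has regret
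$$R_T(\mu)=\mathbb E\sum_{t=1}^T\Delta_{A(t)}.$$

There are two standard notions of optimality. The first is a worst-case regret of the minimax order $\sqrt{KT}$. The second compares the regret with the lower bound of Lai and Robbins (1985). With $\mathrm{kl}(x,y)=\mathrm{KL}(\nu_x,\nu_y)$, define the *multiplicative loss*
$$\ell(\mu)=\limsup_{T\to\infty}\frac{R_T(\mu)}{c^*(\mu)\log T},\qquad c^*(\mu)=\sum_{k\notin S^*(\mu)}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu^*)}.$$
An algorithm is *asymptotically optimal* on $\mu$ if $\ell(\mu)\le1$. Instances in which all arms are optimal have zero regret, and are left out whenever $\ell(\mu)$ or $\Delta(\mu)$ appears.

Besson and Kaufmann (2018) showed that geometric restarts conserve a $\sqrt T$ bound but turn logarithmic regret into $\Omega((\log T)^2)$. Much faster sequences conserve logarithmic bounds with a factor $4$. They doubted that a doubling trick could meet both notions of optimality. On the other hand, anytime algorithms that use all their data can meet both (Garivier et al., 2022).

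These results concern the two extremes of keeping nothing and keeping everything. We ask: **how much must a geometric doubling trick carry across its restarts?** One might expect the answer to grow with $T$, since an optimal algorithm gathers $\log T$ nats of evidence against each bad arm, but only a bounded amount per epoch on average. In fact the answer is finite, and it can be computed exactly.

- Logarithmic regret requires exactly $K$ messages, enough to name one arm.
- Let $\mathcal F$ be any family of nonempty proper subsets of $[K]=\{1,\dots,K\}$. Having $O(\sqrt T)$ worst-case regret, and being asymptotically optimal whenever $S^*(\mu)\in\mathcal F$, requires exactly $|\mathcal F|+1$ messages.
- With fewer messages the loss is unbounded. For $K$ messages and a unique best arm we determine its growth, including the leading constant.

Section 2 defines the model and a screening procedure used by both of our algorithms. Section 3 establishes the threshold $|\mathcal F|+1$. Section 4 treats $K$ messages or fewer. The remaining proofs are in the appendix.

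## 2. Doubling Tricks with Messages

Fix $b>1$ and an integer $T_0$ with $T_0(b-1)\ge1$. Let $T_i=\lfloor T_0b^i\rfloor$ and $T_{-1}=0$. Epoch $i$ consists of the rounds $T_{i-1}+1,\dots,T_i$, and its length $n_i$ is of order $b^i$.

> **Algorithm 1: a doubling trick with $M$ messages.**
> Start from a fixed message $Z\in[M]$. For $i=0,1,2,\dots$:
> 1. Start a bandit algorithm that depends only on $(i,Z)$ and uses fresh randomness.
> 2. Play it for $n_i$ rounds, after which it outputs a new message $Z\in[M]$.
> 3. Erase everything except $Z$ and the clock.

The usual geometric doubling trick has $M=1$. Memory and computation inside an epoch are unrestricted, and the meaning of a message may change with $i$. Our lower bounds hold for every algorithm of this form.

**Related work.** Bandits with finite memory go back to Robbins (1956), Cover (1968) and Cover and Hellman (1970), who studied the long-run proportion of pulls of the better of two arms. The idea of keeping a favourite arm and challenging it on a schedule appears in Cover's work. Liau et al. (2018) obtain logarithmic regret with $O(1)$ words of $O(\log(KT))$ bits, with a non-optimal constant. Baudry et al. (2021) are asymptotically optimal while storing slightly more than $\log T$ rewards per arm. These works restrict memory at every round, whereas we restrict it only at restarts.

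Huang et al. (2026) show that near-minimax regret with $W$ bits of memory requires $\Omega(K/W)$ batches. They use the fact that a minimax learner must sample good arms heavily, so that its pull counts reveal the set of good arms. Lemma 7 is a form of this observation for late windows of time.

The term $\log\log(1/\Delta)$ originates in Farrell's (1964) lower bound for sequential tests. Lemma 8 uses an argument over disjoint scales, as in Chen and Li (2015). Lemma 1 is a test of power one in the sense of Robbins (1970). Testing challengers against a well-estimated leader is also classical (Lai and Robbins, 1985; Jin et al., 2021). To our knowledge, the message model, its thresholds and the trade-off of Section 4 are new.

**Elements of regret analysis.** By compactness, there is a constant $V\ge1$ such that for all $x,y,z\in[0,1]$ and $\xi\in(0,1]$,
$$\frac{(x-y)^2}{V}\le \mathrm{kl}(x,y)\le V(x-y)^2,\qquad \mathrm{Var}_{\nu_z}\Big(\log\frac{d\nu_x}{d\nu_y}\Big)\le V(x-y)^2,$$
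and the mean of $m$ samples from $\nu_x$ is further than $\xi$ from $x$ with probability at most $2e^{-m\xi^2/V}$. We write $\mathrm{LL}(d)=\log\log(e/d)$ for $d\in(0,1]$.

Our algorithms use a fixed-horizon algorithm $\mathcal A$ as a black box. We assume only that, for some $c\ge1$, running $\mathcal A$ with horizon $n$ on any set $S$ of arms gives regret at most $c\sqrt n$ against the best arm of $S$. For example, kl-UCB$^{++}$ has regret at most $76\sqrt{V_0Kn}+K$, where $V_0$ bounds the variances of the family (Ménard and Garivier, 2017, Theorem 1). So one can take $c=O(\sqrt K)$.

**Lemma 1 (Sequential test).** *For $\theta\in[0,1]$ and $h\ge2V$, there is a stopping rule $\tau(\theta,h)$ such that, on i.i.d. samples from $\nu_x$ with $x\in[0,1]$,*
$$\mathbb P(\tau<\infty)\le e^{-h}\ \text{ if }x\ge\theta,\qquad \mathbb E\tau\le(1+\zeta(h))\frac{h+\mathrm{LL}(\theta-x)}{\mathrm{kl}(x,\theta)}\ \text{ if }x<\theta.$$
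*Here $\zeta$ is nonincreasing, tends to $0$, and depends only on $V$.*

In an epoch of length $n\ge(4K)^4$, put
$$m=\lceil n^{1/4}\rceil,\qquad \xi=m^{-1/4},\qquad \eta=2Ke^{-\sqrt m/V}\le ne^{-n^{1/8}/V}.$$
We write $\eta_i$ for the value of $\eta$ in epoch $i$. It decays faster than any power of $n_i$. The following procedure takes at most $Km\le\sqrt n/2$ rounds.

> **Algorithm 2: screening a nonempty set $S$, with levels $h_k\in\{0\}\cup[2V,\infty)$ for $k\notin S$.**
> 1. Pull each arm of $S$ $m$ times. Let $\theta$ be $\max_{k\in S}\hat\mu_k-\xi$, clipped to $[0,1]$, where $\hat\mu_k$ is the empirical mean.
> 2. Pull each arm $k\notin S$ at most $m$ times, and reject it as soon as $\tau(\theta,h_k)$ stops. Arms of level $0$ are rejected without being pulled.
> 3. Let $W\supseteq S$ be the set of arms not rejected. Return $S'=\{k\in W:\hat\mu_k\ge\max_{k'\in W}\hat\mu_{k'}-2\xi\}$.

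**Lemma 2 (Screening).** *There is an event $G$ with $\mathbb P(G^c)\le\eta$ such that the following hold.*

*(a) On $G$, the set $S'$ contains an arm at least as good as every arm of $S$. For each optimal arm $k$, the probability $\mathbb P(G,\ k\notin S')$ is $0$ if $k\in S$, and at most $e^{-h_k}$ otherwise.*

*(b) Suppose $4\xi<\Delta(\mu)$. On $G$, if $S$ or $S'$ contains an optimal arm, then $S'\subseteq S^*(\mu)$.*

*(c) Fix $\mu$ and suppose $S\subseteq S^*(\mu)$. As $n\to\infty$, uniformly in the levels, the regret of the screening is at most*
$$Km\eta+(1+o(1))\sum_{k\notin S^*(\mu),\ h_k>0}(1+\zeta(h_k))\,\frac{\Delta_k\,(h_k+\mathrm{LL}(\Delta_k))}{\mathrm{kl}(\mu_k,\mu^*)}.$$

Both lemmas are proved in Appendix A.1.

## 3. What Remembering a Set of Arms Can and Can't Do

In this section, $\mathcal F$ is a family of nonempty proper subsets of $[K]$.

### 3.1 Reaching Both Optimal Bounds with $|\mathcal F|+1$ Messages

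Let $h_j=(2j+1)\log b+1$. Choose $j_0$ so that $h_{j_0}\ge2V$ and $n_i\ge(4K)^4$ for all $i\ge j_0^2$.

> **Algorithm 3: the shortlist trick.**
> The message is a set $S\in\mathcal F\cup\{[K]\}$, initially $[K]$. In epoch $i$:
> 1. If $i=j^2$ with $j\ge j_0$, screen $S$ with all levels equal to $h_j$. Replace $S$ by the output $S'$ if $S'\in\mathcal F$, and by $[K]$ otherwise.
> 2. Run a fresh copy of $\mathcal A$ on $S$ for the rest of the epoch.

**Theorem 3.** *The shortlist trick has $\ell(\mu)\le1$ whenever $S^*(\mu)\in\mathcal F$, and*
$$\sup_\mu R_T(\mu)\le\Big(\frac{\sqrt{b(b-1)}}{\sqrt b-1}+o(1)\Big)\,c\sqrt T .$$
*Moreover $\sup_\mu R_T(\mu)\le Bc\sqrt T$ for all $T$, where $B$ depends only on $V$, $T_0$ and $b$.*

The proof is in Appendix A.2. The worst-case factor is the one Besson and Kaufmann obtained for the plain geometric trick, so asymptotic optimality is added at no first-order cost to their bound.

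The evidence against an arm does not need to be stored. An optimal arm stays off the shortlist only if it fails every screening, and the probabilities of these failures multiply. The clock therefore tells how much evidence stands behind an exclusion.

**Remark 4.** If no worst-case guarantee is required, $K$ messages give $\ell(\mu)\le1$ on all instances. Start from $S=\{1\}$ and always replace $S$ by $\{\min S'\}$. This is also proved in Appendix A.2.

### 3.2 A Regret Lower Bound with Fewer Messages

Let $\mu^{S,\Delta}$ be the instance with means $1/2$ on $S$ and $1/2-\Delta$ elsewhere.

**Theorem 5.** *Suppose that a doubling trick with $M\le|\mathcal F|$ messages satisfies $\sup_\mu R_T(\mu)\le C\sqrt T$ for all $T$, where $C\ge2$. Then there is $S\in\mathcal F$ such that*
$$\limsup_{\Delta\to0}\frac{\ell(\mu^{S,\Delta})}{\mathrm{LL}(\Delta)}\ge\frac1{B\log C},$$
*where $B$ depends only on $K$, $V$ and $b$.*

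Theorems 3 and 5 together give the threshold.

**Corollary 6.** *A geometric doubling trick with $M$ messages can have worst-case regret $O(\sqrt T)$ and be asymptotically optimal whenever $S^*(\mu)\in\mathcal F$ if and only if $M\ge|\mathcal F|+1$. The threshold is $2^K-1$ for all instances, and $K+1$ for the instances with a unique optimal arm.*

Taken separately, the two guarantees need only $1$ and $K$ messages.

### 3.3 Proof of Theorem 5

We use a slightly more general setup, which also serves for Theorem 10. Let $\mu^0$ be an instance with best mean $1/2$ and optimal set $D$. For nonempty $S\subset D$, let $\mu^{S,\Delta}$ be obtained from $\mu^0$ by lowering the arms of $D\setminus S$ by $\Delta$. Let $\mathcal F$ consist of nonempty proper subsets of $D$. Theorem 5 is the case $D=[K]$.

Fix $\beta\in(0,1/2)$ and put $\alpha=\beta/(2K)$. Let $q$ be the least integer with $b^q\ge8VC^2/\alpha^4$. Then
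$$q\log b\le2\log C+B_\beta,\qquad B_\beta=\log(8bV/\alpha^4).\tag{1}$$

A *window* is an interval of rounds $(t,t']$ with $t=T_{wq}$ and $t'=T_{(w+1)q}$ for some integer $w\ge0$. It satisfies $4VC^2/\alpha^4\le t'/t\le2b^q$. The number of windows completed by time $T$ is asymptotic to $\log T/(q\log b)$.

In a given window, let $Z$ be the incoming message and $N_k$ the number of pulls of arm $k$. Put
$$\hat S=\{k\in D:N_k>t\}.$$

**Lemma 7 (Optimal arms are revisited).** *Under any instance with $\mu^*=1/2$, with probability at least $1-\beta$, every optimal arm $k$ has $N_k>t$.*

*Proof.* Fix an optimal arm $k$, raise its mean by $\delta=\alpha/\sqrt{Vt}$, and call the new law $\mathbb P'$. If $N_k\le t$, at least $t'-2t\ge t'/2$ pulls go to arms whose gap is now at least $\delta$. The worst-case bound gives
$$\mathbb P'(N_k\le t)\le\frac{2C}{\delta\sqrt{t'}}\le\alpha.$$
The event $\{N_k\le t\}$ depends on arm $k$ only through its first $2t$ rewards. By Pinsker's inequality, $\mathbb P(N_k\le t)\le\alpha+\sqrt{tV\delta^2}=2\alpha$. A union bound over $k$ concludes. ∎

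Under $\mu^0$, one message cannot make two different values of $\hat S$ both nearly certain. The next lemma turns a shortage of messages into a cost. For an integer $J$, let $d_v=J^{-v}$ for $v=1,\dots,J$, and put
$$x_{S,v}=\mathrm{kl}\big(\tfrac12-d_v,\tfrac12\big)\;\mathbb E_{\mu^{S,d_v}}\sum_{k\in D\setminus S}N_k .$$

**Lemma 8 (Cost of a window).** *Let $J$ be large enough in terms of $\beta,K,V,M$, and let $t\ge J^{2J}$. Suppose a set $\mathcal Z$ of messages satisfies $\mathbb P(Z\in\mathcal Z)\ge1-\beta$ under $\mu^0$ and under each $\mu^{S,d_v}$ with $S\in\mathcal F$. Then*
$$\sum_{S\in\mathcal F}\frac1J\sum_{v=1}^Jx_{S,v}\ \ge\ \Big((1-4\beta)(|\mathcal F|+1)-|\mathcal Z|\Big)\log\frac J{M+1}-|\mathcal F|\log2 .$$

*Proof.* **Counting messages.** Let $Q^z$ be the law of the window when it starts from message $z$ and its rewards come from $\mu^0$. Define
$$u(S)=\max_{z\in\mathcal Z}Q^z(\hat S=S).$$
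Then $\sum_{S\subseteq D}u(S)\le|\mathcal Z|$. The window depends on the past only through $Z$, so Lemma 7 gives $1-\beta\le\mathbb P_{\mu^0}(\hat S=D)\le u(D)+\beta$. With $p(S)=\max(0,1-u(S)-4\beta)$, it follows that
$$\sum_{S\in\mathcal F}p(S)\ge(1-4\beta)(|\mathcal F|+1)-|\mathcal Z|.\tag{2}$$

**Small gaps take many samples.** Fix $S\in\mathcal F$, and let $N=\sum_{k\in D\setminus S}N_k$ and $\gamma=\beta^2/(KV)$. Let $P_v$ be the joint law of $Z$ and the window under $\mu^{S,d_v}$. Let $Q_v=\sum_zP_v(Z=z)\,Q^z$, which has the same law of $Z$ but draws the rewards of the window from $\mu^0$. By the divergence decomposition, $\mathrm{KL}(P_v,Q_v)=x_{S,v}$.

Consider $E=\{S\subseteq\hat S,\ N\le\gamma/d_v^2\}$. Since $\gamma/d_v^2\le t$, this event implies $\hat S=S$. Hence $Q_v(E)\le u(S)+\beta$.

The event $E$ depends on each arm of $D\setminus S$ only through its first $\lfloor\gamma/d_v^2\rfloor$ rewards in the window. These rewards carry a total divergence of at most $KV\gamma=\beta^2$, so Pinsker's inequality gives $P_v(E)\le u(S)+2\beta$. By Lemma 7,
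$$P_v(N\le\gamma/d_v^2)\le u(S)+3\beta .$$

**The scales are disjoint.** Let $E_v=\{\gamma/d_v^2<N\le\gamma J^2/d_v^2\}$ and $\pi_v=Q_v(E_v)$. The events $E_v$ are disjoint, so
$$\sum_v\pi_v\le\sum_{z\in[M]}\sum_vQ^z(E_v)\le M.$$

Suppose $x_{S,v}\le\log J$. Markov's inequality gives $P_v(N>\gamma J^2/d_v^2)\le V\log J/(\gamma J^2)\le\beta$ for large $J$. Thus $P_v(E_v)\ge p(S)$, and inequality (DP) of Appendix B yields
$$x_{S,v}\ge p(S)\log\frac1{\pi_v+1/J}-\log2 .$$
This bound holds trivially when $x_{S,v}>\log J$. Averaging over $v$ with Jensen's inequality gives
$$\frac1J\sum_vx_{S,v}\ge p(S)\log\frac J{M+1}-\log2.$$
Sum over $S$ and use (2). ∎

To finish the proof of Theorem 5, take $D=[K]$, $\mathcal Z=[M]$ and $\beta=1/(8(|\mathcal F|+1))$. The coefficient in Lemma 8 is then at least $1/2$. The regret of the window under $\mu^{S,d_v}$ equals $c^*(\mu^{S,d_v})\,x_{S,v}/(K-|S|)$. Summing over windows and letting $T\to\infty$ gives
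$$\sum_{S\in\mathcal F}\frac1J\sum_{v=1}^J(K-|S|)\,\ell(\mu^{S,d_v})\ge\frac{\frac12\log\frac J{M+1}-|\mathcal F|\log2}{q\log b}.$$
So for each large $J$, some pair $(S,v)$ satisfies
$$\ell(\mu^{S,d_v})\ge\frac{(1-o(1))\log J}{2K|\mathcal F|\,q\log b}.$$
Here $d_v\le1/J$ and $\mathrm{LL}(d_v)\le\log(1+J\log J)\sim\log J$. Some $S$ occurs for infinitely many $J$, and (1) concludes. ∎

## 4. What Can Remembering One Arm Do?

With $K$ messages, the algorithm can carry the name of one arm. Theorem 5 shows that the loss is then unbounded under a $\sqrt T$ guarantee. We now find its exact size.

### 4.1 Conserving Both Rates with $K$ Messages

**Theorem 9.** *Let $\varepsilon>0$. For every large enough $C$, there is a doubling trick with $K$ messages such that $\sup_\mu R_T(\mu)\le C\sqrt T$ for all $T$, and*
$$\ell(\mu)\le(1+\varepsilon)\Big(1+\frac{\mathrm{LL}(\Delta(\mu))}{4\log C}\Big)$$
*for every $\mu$ with a unique optimal arm. On the other instances,*
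$$\ell(\mu)\le B\log C+(1+\varepsilon)\frac{\mathrm{LL}(\Delta(\mu))}{\log C},$$
*where $B$ depends only on $b$.*

The algorithm keeps an incumbent arm and reviews it every $g$ epochs, where $b^g$ is roughly $C^2$. Every test of a challenger pays the term $\mathrm{LL}$ again. To halve this cost, close contests are resolved in favour of the earlier arm in some order. The arms that precede the incumbent can then go untested for a long time. Reversing the order periodically shares the saving among all arms.

Fix a large integer $g$, and put
$$h=\log(4b^g),\qquad H=gh,\qquad p_0=\tfrac14e^{-8Vc^2},\qquad r=1+\lceil H/p_0\rceil .$$
Review $j$ takes place in epoch $jg$ and belongs to block $\lfloor j/g\rfloor$. The order $\prec$ is the usual order on $[K]$ in even blocks, and its reverse in odd blocks. Choose $j_0$ so that for all $i\ge j_0g$,
$$n_i\ge\max\big((4K)^4,16rc^2\big),\qquad e^H\eta_i\le n_i^{-1/2}.$$

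An *election* on a set $S'$ splits the rest of the epoch into $r$ parts, as equal as possible, and runs a fresh copy of $\mathcal A$ on $S'$ in each. Each part nominates the arm it played at a uniformly random round, as in Bubeck et al. (2011). The $\prec$-first nominee wins.

> **Algorithm 4: the incumbent trick.**
> In each epoch before $j_0g$, run $\mathcal A$ on all arms. In epoch $j_0g$, elect an incumbent from $[K]$. From then on, the message is the incumbent $a$, and it is played throughout every epoch without a review. At review $j>j_0$:
> 1. Screen $\{a\}$ to obtain $S'$. Arms after $a$ get level $h$. Arms before $a$ get level $H$ if $g$ divides $j$, and level $0$ otherwise.
> 2. If $S'\ne\{a\}$, raise an *alarm*: screen $\{a\}$ again with all levels $H$, and let $S'$ be the new output.
> 3. Elect the next incumbent from $S'$.

### 4.2 Regret Lower Bounds with at Most $K$ Messages

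The constant $1/4$ cannot be improved, whatever the messages encode.

**Theorem 10.** *Let $\varepsilon>0$ and let $C$ be large enough. Suppose a doubling trick with $K$ messages satisfies $\sup_\mu R_T(\mu)\le C\sqrt T$ for all $T$, and has finite loss on all instances with a unique optimal arm. Then there are such instances with $\Delta(\mu)$ arbitrarily small and*
$$\ell(\mu)\ge(1-\varepsilon)\Big(1+\frac{\mathrm{LL}(\Delta(\mu))}{4\log C}\Big).$$

With one message fewer, the $(\log T)^2$ regret of the plain geometric trick returns.

**Theorem 11.** *Let $\lambda^j=(1/K,2/K,\dots,j/K,0,\dots,0)$ for $j\in[K]$. Every doubling trick with $M<K$ messages satisfies*
$$\sum_{j=1}^KR_T(\lambda^j)\ge\frac1{(V+1)KM}\sum_{i:\,T_i\le T}\log\Big(1+\frac{n_i}4\Big).$$
*In particular, $\limsup_TR_T(\lambda^j)/(\log T)^2>0$ for some $j$.*

Both theorems are proved in Appendix A.3.

### 4.3 Proof of Theorem 9

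Fix an instance and an optimal arm $k^*$. Put $\delta_j=2r^{3/2}c/\sqrt{n_{jg}}$.

**Lemma 12 (Elections).** *The winner $a'$ of an election on $S'$ in epoch $jg$ satisfies $\mathbb E\Delta_{a'}\le\min_{k\in S'}\Delta_k+\delta_j$. If $k^*\in S'$, then also $\mathbb E[\Delta_{a'}\mathbf 1\{k^*\prec a'\}]\le e^{-H}\delta_j$.*

*Proof.* Each part has length $n'\ge n_{jg}/(4r)\ge4c^2$. The nominees $X_1,\dots,X_r$ are independent. Each has expected gap at most $c/\sqrt{n'}\le\delta_j/r$ to the best arm of $S'$. The winner's gap to that arm is at most the sum of these gaps, which proves the first claim.

Now suppose $k^*\in S'$. We show that each part nominates $k^*$ with probability at least $p_0$. Let $\sigma=2c/\sqrt{n'}\le1$ and $\mu'=(1-\sigma)\mu+\sigma e_{k^*}$, where $e_{k^*}$ is the unit vector. Under $\mu'$, all other arms have gap at least $\sigma$, so $k^*$ is nominated with probability at least $1/2$. The divergence of this part's law under $\mu'$ from its law under $\mu$ is at most $n'V\sigma^2=4Vc^2$. Inequality (DP) then gives the lower bound $p_0$ under $\mu$.

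If $k^*\prec a'$, then $k^*$ was never nominated. Therefore
$$\Delta_{a'}\mathbf 1\{k^*\prec a'\}\le\sum_{u=1}^r\Delta_{X_u}\prod_{v\ne u}\mathbf 1\{X_v\ne k^*\}.$$
The right side has expectation at most $\delta_j(1-p_0)^{r-1}\le e^{-H}\delta_j$. ∎

**A potential.** Let $a_j$ be the incumbent after review $j$. Let $s_j\in\{0,\dots,g-1\}$ be the number of later reviews in the same block. Using the order of that block, define
$$\phi_j(a)=\begin{cases}e^{hs_j}\Delta_a&\text{if }k^*\prec a,\\ \Delta_a&\text{otherwise,}\end{cases}\qquad\Phi_j=\mathbb E\,\phi_j(a_j).$$
Then $\Delta_a\le\phi_j(a)\le e^{H-h}\Delta_a$, and Lemma 12 gives $\Phi_{j_0}\le2\delta_{j_0}$.

Let $j>j_0$ and condition on $a_{j-1}=a$. The failure of the event $G$ in either screening contributes at most $2e^H\eta_{jg}$ to $\mathbb E\phi_j(a_j)$. There remain three cases.

(i) *No alarm.* Then $a_j=a$, and we may assume $a\ne k^*$. By Lemma 2(a), this case has probability at most $e^{-h_*}$, where $h_*$ is the level of $k^*$ in step 1. We claim that $e^{-h_*}\phi_j(a)\le e^{-h}\phi_{j-1}(a)$.

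- If $a\prec k^*$, then $h_*=h$ and $\phi_j(a)=\Delta_a$.
- If $k^*\prec a$ and $g\mid j$, then $h_*=H$ and $\phi_j(a)=e^{H-h}\Delta_a$.
- If $k^*\prec a$ and $g\nmid j$, then $h_*=0$ and $\phi_j(a)=e^{-h}\phi_{j-1}(a)$.

(ii) *Alarm, and $k^*\notin S'$ after the second screening.* This has probability at most $e^{-H}$, and $S'$ contains an arm at least as good as $a$. By Lemma 12, the contribution is at most $e^{-h}(\Delta_a+\delta_j)$.

(iii) *Alarm, and $k^*\in S'$.* By Lemma 12, the contribution is at most $2\delta_j$.

Since $2e^{-h}=b^{-g}/2$ and $e^H\eta_{jg}\le\delta_j$, these bounds add up to
$$\Phi_j\le\tfrac12b^{-g}\,\Phi_{j-1}+5\delta_j.\tag{3}$$

**Worst-case regret.** In this paragraph, constants depend on $c,V,T_0,b$, but not on $g$ or $\mu$. We have $r=O(g^2)$, so (3) gives $\Phi_j=O(g^3b^{-jg/2})$ by induction.

An epoch $i$ with $jg<i<(j+1)g$ has regret at most $n_i\Phi_j$. By Lemma 2(a), the review epoch $i=(j+1)g$ has regret at most
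$$\sqrt{n_i}+c\sqrt{rn_i}+n_i(\Phi_j+2\eta_i).$$
Each epoch $i\le j_0g$ has regret at most $c\sqrt{rn_i}$. Every epoch therefore has regret $O(g^3b^{g/2}\sqrt{n_i})$. Summing, $\sup_\mu R_T(\mu)\le B'g^3b^{g/2}\sqrt T$ for all $T$ and some constant $B'$.

Given $C$, take the largest $g$ with $B'g^3b^{g/2}\le C$. As $C\to\infty$,
$$h\sim g\log b\sim2\log C.\tag{4}$$

**Regret on a fixed instance.** Let $j$ be so large that $4\xi<\Delta(\mu)$ and $\delta_j\le\Delta(\mu)$. By Lemma 2(b), case (iii) now contributes nothing. Case (ii) contributes nothing if $a$ is optimal, and at most $2e^{-h}\Delta_a$ otherwise. Hence
$$\Phi_j\le\tfrac34b^{-g}\,\Phi_{j-1}+2e^H\eta_{jg},$$
and so $\sum_jb^{jg}\Phi_j<\infty$. Since $\mathbb P(a_j\notin S^*(\mu))\le\Phi_j/\Delta(\mu)$, the epochs that begin with a suboptimal incumbent have finite total regret.

When the incumbent is optimal, epochs without a review cost nothing. By Lemma 2(b), the elections in such reviews have finite total regret. Only their screenings remain, and Lemma 2(c) bounds these.

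Suppose the optimal arm is unique. An alarm then has probability at most $\eta_{jg}$, so second screenings have finite total regret. Over two consecutive blocks, each suboptimal arm is tested $g$ times at level $h$ and once at level $H=gh$. The number of pairs of blocks up to time $T$ is asymptotic to $\log T/(2g^2\log b)$. Thus
$$\ell(\mu)\le(1+\zeta(h))\,\frac{2gh+(g+1)\,\mathrm{LL}(\Delta(\mu))}{2g^2\log b}.$$

In general, a review tests each suboptimal arm at most twice, at levels at most $H$. Thus
$$\ell(\mu)\le(1+\zeta(h))\,\frac{2H+2\,\mathrm{LL}(\Delta(\mu))}{g\log b}.$$
Both claims now follow from (4). ∎

## 5. Conclusion

A geometric doubling trick can discard every sample at every restart and still be minimax and asymptotically optimal. What it must keep is the name of a set of arms. The table shows the best achievable loss on the worst instances of each class, under the constraint $\sup_\mu R_T(\mu)\le C\sqrt T$. Asymptotics are taken as $\Delta\to0$ and then $C\to\infty$, and constants in $\Theta$ may depend on $K$, $V$ and $b$.

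| Messages | Unique optimal arm | All instances |
|---|---|---|
| $M<K$ | Infinite (Theorem 11) | Infinite (Theorem 11) |
| $M=K$ | $\sim\dfrac{\log\log(1/\Delta)}{4\log C}$ (Theorems 9, 10) | $\Theta\Big(\dfrac{\log\log(1/\Delta)}{\log C}\Big)$ (Theorems 5, 9) |
| $K<M<2^K-1$ | No loss (Theorem 3) | $\Theta\Big(\dfrac{\log\log(1/\Delta)}{\log C}\Big)$ (Theorems 5, 9) |
| $M\ge2^K-1$ | No loss (Theorem 3) | No loss (Theorem 3) |

Our instance-dependent guarantees are asymptotic, and the algorithms are not tuned for practical horizons. We do not know the best second-order regret term with finitely many messages, nor the exact constants in the last column.

## Appendix A. Omitted Proofs

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** For $v\ge1$, put
$$x_v=\theta(1-e^{-v/h}),\qquad \Gamma_v=h+\log(h+1)+(1+1/h)\log v.$$
Let $\tau$ be the first time at which, for some $v$, the log-likelihood ratio of $\nu_{x_v}$ to $\nu_\theta$ exceeds $\Gamma_v$.

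Suppose $x\ge\theta$. The ratio $d\nu_{x_v}/d\nu_\theta$ is nonincreasing in the observation, and $\nu_x$ stochastically dominates $\nu_\theta$. Each likelihood ratio process is therefore a supermartingale. By Ville's inequality,
$$\mathbb P(\tau<\infty)\le\frac{e^{-h}}{h+1}\sum_{v\ge1}v^{-1-1/h}\le e^{-h}.$$

Suppose now that $d=\theta-x>0$. Take the least $v\ge1$ with $\theta e^{-v/h}\le d$. Then $0\le x_v-x\le d/h$ and $v\le h\log(e/d)$, so
$$\Gamma_v\le h+3\log(h+1)+(1+1/h)\,\mathrm{LL}(d).$$
The increments of the $v$-th log-likelihood ratio have mean
$$\kappa=\mathrm{kl}(x,\theta)-\mathrm{kl}(x,x_v)\ge(1-V^2/h^2)\,\mathrm{kl}(x,\theta)\ge\tfrac34\mathrm{kl}(x,\theta),$$
and variance at most $Vd^2\le V^2\mathrm{kl}(x,\theta)$. Inequality (WL) of Appendix B and $\mathrm{kl}(x,\theta)\le V$ give
$$\mathbb E\tau\le\frac{\Gamma_v}{\kappa}+\frac{V+2V^2}{\mathrm{kl}(x,\theta)}.$$
This is the claim, with $\zeta(h)=O(\log h/h)$. ∎

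**Lemma 2.** Draw $m$ rewards for every arm in advance. Let $G$ be the event that all $K$ empirical means are within $\xi$ of the true means. Then $\mathbb P(G^c)\le\eta$.

On $G$, step 3 keeps every best arm of $W$, and removes every arm that is more than $4\xi$ worse. As $W$ contains $S$ and $S'$, this gives (b) and the first statement of (a).

On $G$, an optimal arm $k$ can thus be lost only by being rejected, and moreover $\theta\le\mu^*$. If $k\notin S$, its rewards are independent of $\theta$. Lemma 1 then bounds the probability of $\{\theta\le\mu^*,\ k\text{ rejected}\}$ by $e^{-h_k}$. This bound is trivial when $h_k=0$. This proves (a).

For (c), the pulls of $S$ cost nothing, and $\theta\ge\mu^*-2\xi$ except with probability $\eta$. The exceptional event costs at most $Km\eta$. Conditionally on any $\theta\ge\mu^*-2\xi$, and for $n$ large, Lemma 1 bounds the expected number of pulls of a tested suboptimal arm $k$ by
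$$(1+\zeta(h_k))\frac{h_k+\mathrm{LL}(\Delta_k-2\xi)}{\mathrm{kl}(\mu_k,\mu^*-2\xi)}.$$
Since $\xi\to0$ and $h_k\ge2$, the claim follows by continuity. ∎

### A.2 Proofs of Theorem 3 and Remark 4

Let $S'_j$ be the output of screening $j$, and $S_j\supseteq S'_j$ the resulting message. Call *period $j$* the rounds from the end of screening $j$ to the end of screening $j+1$. It has at most $T_0b^{(j+1)^2}$ rounds.

Fix an optimal arm $k$. Let $p_j=\mathbb P(k\notin S'_j)$, with $p_{j_0-1}=0$. Lemma 2(a) gives
$$p_j\le e^{-h_j}p_{j-1}+\eta_{j^2}.\tag{5}$$
So $y_j=b^{(j+1)^2}p_j$ satisfies $y_j\le y_{j-1}/e+b^{(j+1)^2}\eta_{j^2}$. It follows that
$$\sum_jb^{(j+1)^2}p_j\le B_0,\tag{6}$$
where $B_0$ depends only on $V,T_0,b$.

**Worst-case regret.** Let $I$ be the epoch containing $T$. The regret has three parts.

- Runs of $\mathcal A$ on sets that miss $k$ cost at most $T_0B_0$ in total, by (6).
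- Runs on sets that contain $k$ cost at most $c\sum_{i\le I}\sqrt{n_i}$.
- Screenings cost $O(KT^{1/4})$, and also at most $\sum_{i\le I}\sqrt{n_i}$.

For $I\ge1$ we have $T_0b^{I-1}\le T$, and for $i\ge1$ we have $n_i\le T_0(b-1)b^{i-1}+1$. A geometric sum gives
$$\sum_{i\le I}\sqrt{n_i}\le\frac{\sqrt{b(b-1)}}{\sqrt b-1}\sqrt T+\sqrt{T_0}+I .$$
Both worst-case claims follow.

**Regret on a fixed instance.** Suppose $S^*(\mu)\in\mathcal F$, and let $j$ be large. If $G$ holds and $S'_j$ contains every optimal arm, then $S_j=S^*(\mu)$ by Lemma 2(b). Applying (6) to each optimal arm gives
$$\sum_jb^{(j+1)^2}\,\mathbb P(S_j\ne S^*(\mu))<\infty.$$
The periods with $S_j\ne S^*(\mu)$ therefore have finite total regret.

If $S_j=S^*(\mu)$, the only cost in period $j$ is screening $j+1$. By Lemma 2(c), it is at most $(1+o(1))\,c^*(\mu)\,h_{j+1}$. Finally, $\sum_{j^2\le I}h_j\sim I\log b\sim\log T$, so $\ell(\mu)\le1$. ∎

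**Remark 4.** Redefine $p_j$ as the probability that the single arm of $S_j$ is suboptimal. By Lemma 2(a) and (b), inequality (5) holds for all large $j$. Hence the sum in (6) is finite. The last paragraph then applies with $S_j\subseteq S^*(\mu)$ in place of $S_j=S^*(\mu)$. ∎

### A.3 Proofs of Theorems 10 and 11

Both proofs use the following standard two-point bound.

**Lemma 13.** *Let $\mu$ and $\mu'$ agree on arm $k$. Suppose every other arm has gap at least $\sigma>0$ in $\mu$, and arm $k$ has gap at least $\sigma$ in $\mu'$. The regrets $\rho,\rho'$ of any algorithm over $n$ rounds on $\mu,\mu'$ satisfy*
$$\rho+\rho'\ge\frac{\sigma n}4e^{-V\rho/\sigma}.$$

*Proof.* Let $N_k$ count the pulls of arm $k$, and let $E=\{N_k\le n/2\}$. Then $\rho+\rho'\ge\frac{\sigma n}2(\mathbb P(E)+\mathbb P'(E^c))$. Also $\mathrm{KL}(\mathbb P,\mathbb P')\le V\,\mathbb E[n-N_k]\le V\rho/\sigma$. Apply inequality (BH) of Appendix B. ∎

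**Theorem 11.** Fix an epoch $i$. Let $z_j$ be a most likely incoming message under $\lambda^j$. It has probability at least $1/M$. Since $M<K$, there are $j<j'$ with $z_j=z_{j'}$.

Let $\rho,\rho'$ be the regrets of the epoch started from this message, under $\lambda^j$ and $\lambda^{j'}$. Lemma 13 applies with $k=j$ and $\sigma=1/K$. With $x=K(\rho+\rho')$, it gives
$$n_i/4\le xe^{Vx}\le e^{(V+1)x}-1.$$
The unconditional regrets of epoch $i$ on the two instances add up to at least
$$\frac{\rho+\rho'}M\ge\frac{\log(1+n_i/4)}{(V+1)KM}.$$
Sum over the completed epochs. ∎

**Theorem 10.** Use the setup of Section 3.3 with $\beta<1/12$, $D=\{1,2\}$ and $\mathcal F=\{\{1\},\{2\}\}$. Take $\mu^0_1=\mu^0_2=1/2$ and $\mu^0_k=k/(4K)$ for $k\ge3$.

We first show that in almost all windows, only two messages are available to these instances. There is nothing to show if $K=2$. For $3\le j\le K$, let $\omega^j$ agree with $\mu^0$ on arms $3,\dots,j$ and be $0$ elsewhere. Its unique optimal arm is $j$.

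Call a window $(t,t']$ *regular* if its regret under every $\omega^j$ is at most $\sqrt{\log t}$. Each $\omega^j$ has finite loss, so its regret over the first $W$ windows is $O(W)$. Since $\log t$ grows linearly with the index of the window, all but $o(W)$ of these windows are regular.

In a regular window, let $z_j$ be a most likely incoming message under $\omega^j$. Started from $z_j$, the window has regret at most $K\sqrt{\log t}$ under $\omega^j$.

Let $\mu'$ be $\mu^0$, any $\mu^{S,\Delta}$, or any $\omega^{j'}$ with $j'>j$. Apply Lemma 13 to $\omega^j$ and $\mu'$, with $k=j$ and $\sigma=1/(4K)$. It shows that the window started from $z_j$ has regret at least $t^{1-o(1)}$ under $\mu'$. The worst-case bound and $t'\le2b^qt$ then give
$$\mathbb P_{\mu'}(Z=z_j)\le t^{-1/2+o(1)}.$$
Since $\mathbb P_{\omega^{j'}}(Z=z_{j'})\ge1/K$, the messages $z_3,\dots,z_K$ are distinct for large $t$. The set $\mathcal Z$ of the two remaining messages then satisfies the hypothesis of Lemma 8.

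The coefficient in Lemma 8 is now $3(1-4\beta)-2=1-12\beta$. Under $\mu^{S,d_v}$, the regret of the window is at least $x_{S,v}\,d_v/\mathrm{kl}(\frac12-d_v,\frac12)$. Arms $3,\dots,K$ contribute a bounded amount to $c^*$, so
$$c^*(\mu^{S,d_v})=(1+O(1/J))\frac{d_v}{\mathrm{kl}(\frac12-d_v,\frac12)}.$$

Sum over regular windows and let $T\to\infty$, as in Section 3.3. For each large $J$, one of the $2J$ instances $\mu^{S,d_v}$ satisfies
$$\ell(\mu^{S,d_v})\ge(1-o(1))\frac{(1-12\beta)\log J}{2q\log b}\ge(1-o(1))\frac{(1-12\beta)\,\mathrm{LL}(d_v)}{4\log C+2B_\beta},$$
where $o(1)$ refers to $J\to\infty$. This instance has a unique optimal arm, and its smallest gap is $d_v\le1/J$.

Choose $\beta$ small in terms of $\varepsilon$, and then $C$ large in terms of $B_\beta$. As $J\to\infty$ we have $\mathrm{LL}(d_v)\to\infty$, which absorbs the additive $1$ in the statement. ∎

## Appendix B. Standard Results

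For probability measures $P,Q$ and an event $E$, Pinsker's inequality states that $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P,Q)/2}$. The Bretagnolle–Huber inequality and data processing give, respectively,
$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)},\tag{BH}$$
$$\mathrm{KL}(P,Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{DP}$$

For one algorithm run for a fixed number of rounds, the divergence of the law of the history under $\mu$ from its law under $\mu'$ is $\sum_k\mathbb E_\mu[N_k]\,\mathrm{kl}(\mu_k,\mu'_k)$. This is the divergence decomposition. Rewards may also be generated in advance, as one i.i.d. stack per arm. See Lattimore and Szepesvári (2020, Chapters 4, 14 and 15).

Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $e^\Gamma$ with probability at most $e^{-\Gamma}$.

Finally, let a random walk have i.i.d. increments $Y$ with mean $\kappa>0$ and finite variance, and let $\tau$ be the first time it exceeds $\Gamma\ge0$. Lorden (1970) bounds the expected overshoot by $\mathbb E[Y^2]/\kappa$. With Wald's identity, this gives
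$$\mathbb E\tau\le\frac\Gamma\kappa+1+\frac{\mathrm{Var}(Y)}{\kappa^2}.\tag{WL}$$
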